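\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Ror}{R_n^{\mathrm{or}}}
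\newcommand{\eps}{\varepsilon}

\title{Semiparametric Gaussian copula models near singularity:\\
Efficient rank-based estimation and its limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Gaussian copula models of fixed dimension $p$ with unknown margins, we construct a rank-based estimator that remains semiparametrically efficient as the correlation matrix approaches singularity. In the information metric, it is asymptotically equivalent to the sample correlation matrix of the unobserved Gaussian vectors, uniformly over all correlation matrices whose smallest eigenvalue $\lambda$ is at least $n^{-2}(\log n)^{3p+9}$. This yields efficient estimators in structured models and extends the theorem of Segers, van den Akker and Werker (2014), in which the matrix is fixed. The range is optimal up to the logarithmic factor: if $\lambda=o(n^{-2})$, no rank-based estimator even attains the efficient rate. The one-step estimator based on normal scores can lose that rate as soon as $\lambda=o(n^{-1/2})$.
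\end{abstract}

\section{Introduction}

Let $X=(X_1,\dots,X_p)'$ have continuous marginal distribution functions $F_1,\dots,F_p$, and put $Z_j=\Phi^{-1}(F_j(X_j))$. A semiparametric Gaussian copula model postulates that $Z\sim N_p(0,R(\theta))$ for a correlation matrix indexed by $\theta\in\Theta\subset\reals^k$, and leaves the margins unspecified. The task is to estimate $\theta$ from $n$ independent copies of $X$. Increasing transformations of the coordinates do not affect $\theta$, so it is natural to use only the coordinatewise ranks.

Klaassen and Wellner (1997) proved that the normal scores rank correlation is efficient when $p=2$. Hoff, Niu and Wellner (2014) found the information bound for structured correlation matrices. Segers, van den Akker and Werker (2014), henceforth SAW, computed the efficient score $\dot\ell^*$ and the efficient information $I^*(\theta)$. Their main result, Theorem 3.2, states that a rank-based one-step estimator satisfies
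\begin{equation}\label{eq:eff}
\{nI^*(\theta)\}^{1/2}(\hat\theta_n-\theta)
=\{nI^*(\theta)\}^{-1/2}\sum_{i=1}^n\dot\ell^*(Z_i;\theta)+o_P(1).
\end{equation}
Other efficient constructions are due to Chen, Fan and Tsyrennikov (2006) and to Klaassen and Susyanto (2015). In all these results, $\theta$ is held fixed.

They therefore do not describe what happens when the smallest eigenvalue $\lambda$ of $R(\theta)$ is small relative to the sample size. This is the case of nearly collinear variables, where efficiency gains can be large. For instance, the Toeplitz matrix at which SAW find the pseudo-likelihood estimator to have efficiency below $20\%$ has $\lambda\approx0.01$. The information bound then calls for an error of order $\lambda n^{-1/2}$ in the small eigenvalue, and a remainder $o_P(n^{-1/2})$ is no longer negligible.

The strongest result we know of that applies here is that of Zhao (2026). For any correlation matrix and fixed $p$, it bounds the entrywise difference between the normal scores correlation matrix and the latent sample correlation matrix by $O_P(n^{-1}\log\log n)$, and it shows that this order is exact. The bound gives efficiency when $\lambda\gg n^{-1/2}\log\log n$. For $\lambda\ll n^{-1/2}$, we show that the one-step estimator can indeed fail, whatever the pilot.

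The ranks themselves allow much more. We construct a single rank-based estimator that is efficient throughout the range
\begin{equation}\label{eq:range}
\lambda\ \ge\ \underline\lambda_n:=n^{-2}(\log n)^{3p+9}.
\end{equation}
Nothing is assumed about the number of small eigenvalues, their relative sizes or their eigenvectors. We also prove that no rank-based estimator attains the efficient rate when $\lambda=o(n^{-2})$. The critical exponent for rank-based efficiency is thus exactly $2$.

The difficulty is that normal scores miss the latent observations by about $n^{-1/2}$, whereas those observations may lie almost within $1/n$ of a hyperplane. We therefore group the data into very short bins, and treat the latent bin boundaries as nuisance parameters. Up to logarithms there are $n$ of them. They are order statistics with a known law, so they can be integrated out exactly. The resulting criterion is a variant of the rank likelihood of Hoff (2007), with the form of an integrated polychoric likelihood [Olsson (1979)]. The main step is to show that it loses a vanishing fraction of the efficient information. For this we combine the inequality of Brascamp and Lieb (1976) with a bound for additive step functions that does not deteriorate under collinearity.

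Section~\ref{sec:geo} describes the geometry in which errors are measured. Section~\ref{sec:est} contains the estimator and the main theorem, and Section~\ref{sec:low} the lower bound. Examples follow in Section~\ref{sec:ex} and open points in Section~\ref{sec:con}. Complete proofs are given in the Appendices.

\section{Efficient score and information distance}\label{sec:geo}

This section recalls the efficient score and introduces a distance whose local behaviour is the same at all correlation matrices, however badly conditioned.

\subsection{Assumptions and notation}

The dimension $p\ge2$ is fixed, and $c,C$ denote positive constants that depend only on $p$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\op}$ for the operator norm, and $\lambda(R)$ for the smallest eigenvalue of $R$. The observations are $X_i=(X_{i1},\dots,X_{ip})'$, with latent Gaussian vectors $Z_i$. For structured models we use Assumption 2.1 of SAW.

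\begin{assumption}\label{ass:par}
The set $\Theta\subset\reals^k$ is open. The map $\theta\mapsto R(\theta)$ into the positive definite correlation matrices is injective and continuously differentiable, with linearly independent partial derivatives $\dot R_1(\theta),\dots,\dot R_k(\theta)$.
\end{assumption}

For a positive definite correlation matrix $R$ and a symmetric matrix $W$, put
\[
R[W]=R^{1/2}(I_p+W)R^{1/2},\qquad
\cA_R=\{B=B':\ R^{1/2}BR^{-1/2}\text{ has zero diagonal}\}.
\]
Matrices in $\cA_R$ have trace zero. Let $\Pi_R$ be the Frobenius-orthogonal projection onto $\cA_R$. In this notation, Lemma 2.7 and Proposition 2.8 of SAW state that, with $R=R(\theta)$ and $y=R^{-1/2}z$,
\begin{equation}\label{eq:score}
\dot\ell^*_m(z;\theta)=\tfrac12y'B_m(\theta)y,\qquad
B_m(\theta)=\Pi_R\bigl(R^{-1/2}\dot R_m(\theta)R^{-1/2}\bigr),
\end{equation}
and that the matrix $I^*(\theta)=\bigl(\frac12\tr\{B_m(\theta)B_{m'}(\theta)\}\bigr)_{m,m'}$ is nonsingular.

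\subsection{The information distance}

For positive definite matrices, define
\[
\delta(\Sigma_1,\Sigma_2)=\bigl\|\log(\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2})\bigr\|,
\qquad
\rho(\Sigma_1,\Sigma_2)=\inf_D\delta(\Sigma_1,D\Sigma_2D),
\]
where $D$ ranges over the positive diagonal matrices. We call $D\Sigma D$ a \emph{rescaling} of $\Sigma$. Up to a constant factor, $\delta$ is the Fisher--Rao distance between centered normal laws. It is a metric and is invariant under congruences, so $\rho$ is a pseudometric that ignores rescalings.

\begin{lemma}\label{lem:geo}
There is $c_0>0$, depending only on $p$, such that the following holds for every positive definite correlation matrix $R$.
\begin{itemize}
\item[(a)] Every positive definite $\Sigma$ is a rescaling of $\Sigma_B:=R^{1/2}(I_p-B)^{-1}R^{1/2}$ for exactly one $B\in\cA_R$. If $\rho(R,\Sigma)\le c_0$, then $\|B\|\le C\rho(R,\Sigma)$.
\item[(b)] If $\|W_1\|,\|W_2\|\le t\le c_0$, then
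$\bigl|\rho(R[W_1],R[W_2])-\|\Pi_R(W_1-W_2)\|\bigr|\le Ct^2$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:geo}. By (b) and \eqref{eq:score}, the efficient information is the local quadratic form of $\rho^2/2$.

\subsection{Moving parameters}

Statement \eqref{eq:eff} depends on the coordinates chosen on the model. Along a sequence $\theta_n$, we need these coordinates to be approximately linear at the scale of the estimation error. For $u\in\reals^k$, put
\[
t_n(u)=\theta_n+\{nI^*(\theta_n)\}^{-1/2}u,\qquad
B^{(n)}(u)=\sum_{m=1}^k\{t_n(u)-\theta_n\}_m\,B_m(\theta_n).
\]
Then $\|B^{(n)}(u)\|^2=2|u|^2/n$.

\begin{assumption}\label{ass:lin}
The sequence $\theta_n\in\Theta$ has the following properties.
\begin{itemize}
\item[(i)] If $u_n$ is bounded, then $t_n(u_n)\in\Theta$ for large $n$, and
\[
\rho\bigl(R(t_n(u_n)),\,R(\theta_n)[B^{(n)}(u_n)]\bigr)=o(n^{-1/2}).
\]
\item[(ii)] If $t_n(u_n)\in\Theta$ and $\sqrt n\,\rho(R(t_n(u_n)),R(\theta_n))$ is bounded, then $u_n$ is bounded.
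\end{itemize}
\end{assumption}

This is a condition on the parametrization alone. Suppose that $\theta_n=\theta$ is constant. Then (i) follows from Assumption~\ref{ass:par} and Lemma~\ref{lem:geo}(b). So does (ii) for sequences with $t_n(u_n)\to\theta$, and hence for all sequences if the inverse of $\theta\mapsto R(\theta)$ is continuous. In the models of Example~\ref{ex:circ}, the assumption holds for every sequence $\theta_n$.

\section{A uniformly efficient rank-based estimator}\label{sec:est}

The estimator is built in three steps: grouping, a consistent pilot, and a local maximization of a likelihood. Throughout, $n$ is large, and
\begin{gather*}
\kappa=\lceil\log n\rceil,\qquad N=\lfloor n/\kappa^{p+2}\rfloor,\qquad
n_0=N\kappa^2-1,\qquad n_1=n-pn_0,\\
b_-=\lfloor N/\kappa\rfloor,\qquad b_+=N-b_-,\qquad \eta_n=1/\log\kappa .
\end{gather*}
Note that $n_0=o(n)$.

\subsection{Grouped ranks}

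Call $X_1,\dots,X_{n_1}$ the \emph{main sample}, and split the other observations into $p$ groups of size $n_0$. From group $j$, retain only coordinate $j$. Its order statistics of orders $b\kappa^2$, $b_-\le b\le b_+$, are the \emph{knots} for that coordinate.

An increasing array of knots $\tau=(\tau_{jb})$ divides the $j$th axis into the \emph{inner bins} $[\tau_{jb},\tau_{j,b+1})$, $b_-\le b<b_+$, and two unbounded \emph{outer bins}. For $i\le n_1$, let $\beta_{ij}$ be the label of the bin containing $X_{ij}$. The array $\beta$ is a function of the ranks, and the estimator uses nothing else.

Let $\cI$ be the set of $i\le n_1$ for which all $p$ labels are inner. For $i\in\cI$ and any real array $\tau$, write
\[
\tau[i]=(\tau_{1,\beta_{i1}},\dots,\tau_{p,\beta_{ip}})'.
\]

\subsection{The pilot}

Let $q_b=\Phi^{-1}(b/N)$ and $M(\tau)=n_1^{-1}\sum_{i\in\cI}\tau[i]\tau[i]'$. The pilot is
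\[
\tilde\Sigma_n=M(\tilde\tau),\qquad
\tilde\tau\in\arg\min\Bigl\{\det M(\tau):\ \max_{j,b}|\tau_{jb}-q_b|\le1/\kappa\Bigr\}.
\]
Choosing scores to minimize a generalized variance is a classical device; see Kettenring (1971), and Donnell, Buja and Stuetzle (1994) for a related treatment of additive near-dependencies.

\subsection{The likelihood step}

Put $s_{jb}=\tau_{j,b+1}-\tau_{jb}$ and $\omega_j=\tau_{j,b_+}-\tau_{j,b_-}$, and define the convex cone
\[
\cT=\bigl\{\tau:\ \tau_{j,b_-}<0<\tau_{j,b_+}\ \text{ and }\ 0<s_{jb}<(\kappa/N)\,\omega_j\ \text{ for all }j,b\bigr\}.
\]
Consider arrays $x=(x_{ij})\in\reals^{n_1\times p}$ and $v=(v_1,\dots,v_p)\in\reals^{n_0\times p}$, and let $\tau_{jb}(v)$ be entry number $b\kappa^2$ of $v_j$. Let $K=K(\beta)$ be the set of $(x,v)$ such that each $v_j$ is strictly increasing, $\tau(v)\in\cT$, and each $x_{ij}$ is interior to the bin of $\tau(v)$ with label $\beta_{ij}$. This is a nonempty open convex cone. Define
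\[
\cL(\Sigma)=\PP_\Sigma\{(x,v)\in K\},
\]
where under $\PP_\Sigma$ the rows $x_i\sim N_p(0,\Sigma)$ and the vectors $v_j\sim N_{n_0}(0,\Sigma_{jj}I_{n_0})$ are independent. The set $K$ is unchanged when the $j$th columns of $x$ and $v$ are multiplied by the same positive number. Hence $\cL$ is invariant under rescalings.

Let $\hat R_n$ be the correlation matrix of a maximizer of $\cL$ over the compact set $\{\Sigma:\delta(\Sigma,\tilde\Sigma_n)\le\eta_n\}$. If $\tilde\Sigma_n$ is singular, put $\hat R_n=I_p$. In a structured model, choose $\hat\theta_n\in\Theta$ with
\[
\rho(R(\hat\theta_n),\hat R_n)\le\inf_{\theta\in\Theta}\rho(R(\theta),\hat R_n)+1/n .
\]
All choices are made as functions of $\beta$, which takes finitely many values. The benchmark is the oracle $\Ror$, the correlation matrix of $n^{-1}\sum_{i=1}^nZ_iZ_i'$.

\begin{theorem}\label{thm:main}
The rank-based estimators $\hat R_n$ and $\hat\theta_n$ have the following properties.
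\begin{itemize}
\item[(a)] For every $\eps>0$,
\[
\sup\ \PP\bigl\{\sqrt n\,\rho(\hat R_n,\Ror)>\eps\bigr\}\to0,
\]
where the supremum is over all continuous margins and all correlation matrices $R$ with $\lambda(R)\ge\underline\lambda_n$.
\item[(b)] Let Assumptions~\ref{ass:par} and~\ref{ass:lin} hold, and let $\lambda(R(\theta_n))\ge\underline\lambda_n$. Under $\theta_n$ and arbitrary continuous margins,
\[
\{nI^*(\theta_n)\}^{1/2}(\hat\theta_n-\theta_n)
=\{nI^*(\theta_n)\}^{-1/2}\sum_{i=1}^n\dot\ell^*(Z_i;\theta_n)+o_P(1)
\ \xrightarrow{d}\ N_k(0,I_k).
\]
\end{itemize}
\end{theorem}

\begin{proof}[Outline of the proof]
Appendix~\ref{app:step} compares the empirical and population norms of additive step functions, with bounds that do not depend on $R$. This has two consequences: the pilot is consistent for $\rho$, and moving the knots has a negligible first-order effect on the efficient scores. Appendix~\ref{app:cond} deduces that the conditional variance of the summed efficient scores, given $K$, is $o_P(n)$. In Appendix~\ref{app:main}, it follows that $B\mapsto\log\cL(\Sigma_B)$ has the same local quadratic expansion on $\cA_R$ as the oracle's log likelihood.
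\end{proof}

\begin{remark}
(i) Part (a) involves no parametrization. By the triangle inequality, the criterion minimized by $\hat\theta_n$ is within $o_P(n^{-1/2})$ of its oracle version, uniformly in $\theta$ and in any model.

(ii) For constant $\theta_n$, part (b) is \eqref{eq:eff}. SAW assume that a $\sqrt n$-consistent rank-based pilot for $\theta$ exists. Given such a pilot, one may restrict the minimization over $\theta$ to a ball of radius $n^{-1/4}$ around it. Assumption~\ref{ass:lin}(ii) is then needed only for sequences tending to $\theta$, so \eqref{eq:eff} holds under exactly their hypotheses.
\end{remark}

\section{Sharpness of the range}\label{sec:low}

The exponent in \eqref{eq:range} cannot be improved, whichever way the correlation matrix degenerates.

\begin{theorem}\label{thm:low}
Let $R_n$ be any positive definite correlation matrices with $n^2\lambda(R_n)\to0$. There are numbers $0<\alpha_n\le\lambda(R_n)$ such that $R_n^\dagger=(R_n+\alpha_nI_p)/(1+\alpha_n)$ satisfies $\sqrt n\,\rho(R_n,R_n^\dagger)\to\infty$, while the total variation distance between the laws of the ranks under $R_n$ and $R_n^\dagger$ tends to zero. Consequently, for every rank-based estimator $\check R_n$ and every $a<\infty$,
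\[
\liminf_{n\to\infty}\ \max_{R\in\{R_n,R_n^\dagger\}}\PP_R\{\sqrt n\,\rho(\check R_n,R)>a\}\ge\tfrac12 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:low}. The oracle, by contrast, has $\sqrt n\,\rho(\Ror,R)=O_P(1)$ uniformly in $R$. The alternative $R_n^\dagger$ stays within any model that is closed under shrinkage toward the identity. This includes the unrestricted, exchangeable, Toeplitz and factor models.

\section{Examples}\label{sec:ex}

\begin{example}[Unrestricted model]\label{ex:unres}
If $\delta(\Sigma_1,\Sigma_2)=t$, then $e^{-t}\Sigma_1\preceq\Sigma_2\preceq e^t\Sigma_1$. The functions
\[
\log\det\Sigma-\sum_j\log\Sigma_{jj}
\qquad\text{and}\qquad
\log\{\Sigma_{jj}(\Sigma^{-1})_{jj}\}
\]
are invariant under rescalings, so they are $2p$-Lipschitz for $\rho$. The first is $-2$ times the mutual information of the coordinates, and the second is the log variance inflation factor of $Z_j$. Throughout the range \eqref{eq:range}, their values at $\hat R_n$ are within $o_P(n^{-1/2})$ of the oracle's.
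\end{example}

\begin{example}[Exchangeable and circular models]\label{ex:circ}
Suppose that $R(\theta)$ is a scalar multiple of $\exp\{\zeta(\theta)\Gamma\}$. Here $\Gamma\ne0$ is a symmetric circulant matrix with trace zero, and $\zeta$ is a diffeomorphism of an interval onto $\reals$ with $|\ddot\zeta|\le\dot\zeta^2$. The exchangeable model, with all correlations equal to $\theta$, has this form with
\[
\Gamma=(\iota\iota'-I_p)/p,\qquad \zeta(\theta)=\log\frac{1+(p-1)\theta}{1-\theta},
\]
where $\iota$ is the vector of ones. So does the circular model of Hoff, Niu and Wellner (2014), whose first row is $(1,\theta,\theta^2,\theta)$. There $\Gamma$ has eigenvalues $1,0,-1,0$, and $\zeta(\theta)=\log\{(1+\theta)/(1-\theta)\}$.

In these models Assumption~\ref{ass:lin} holds for every sequence. Indeed, $\Gamma\in\cA_R$ and $\Pi_RI_p=0$, so $B_1(\theta)=\dot\zeta(\theta)\Gamma$. If $\zeta(t)=\zeta(\theta)+a$, then $R(t)$ is a multiple of $R(\theta)[e^{a\Gamma}-I_p]$, and $\dot\zeta(\theta)(t-\theta)=a+O(a^2)$ as $a\to0$, uniformly in $\theta$. This gives (i). Circulant matrices have constant diagonal, so the matrix $I_p-B$ that Lemma~\ref{lem:geo}(a) assigns to $R(t)$ is a multiple of $e^{-a\Gamma}$. Hence $a=O\{\rho(R(t),R(\theta))\}$ when this distance is small, which gives (ii).
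\end{example}

In the exchangeable model, $\hat\theta_n$ is therefore efficient until $\theta$ comes within order $\underline\lambda_n$ of either endpoint. The next result, also proved in Appendix~\ref{app:low}, shows that the one-step estimator breaks down much earlier.

\begin{proposition}\label{prop:ose}
In the exchangeable model with $p\ge3$, let $\lambda_n=1+(p-1)\theta_n=o(n^{-1/2})$. For any pilot with values in $\Theta$, the one-step estimator of SAW satisfies $\{nI^*(\theta_n)\}^{1/2}(\hat\theta_n^{\mathrm{OSE}}-\theta_n)\to+\infty$ in probability.
\end{proposition}

\section{Conclusion and extensions}\label{sec:con}

Ranks support efficient estimation of a Gaussian copula until the smallest eigenvalue is of order $n^{-2}$, up to logarithms. At that point the spread of the latent data around a hyperplane is comparable to the gaps between neighbouring order statistics.

Three questions remain open. We have not optimized the logarithmic factor, and we do not know whether $n^2\lambda\to\infty$ suffices. Our bounds treat $p$ as fixed. Finally, the estimator was designed to establish attainability. It requires a nonconvex minimization and a high-dimensional Gaussian integral, and its tuning sequences are meaningful only for very large $n$. We make no claim about its performance in samples of moderate size.

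\appendix

\section{Tools and proof of Lemma~\ref{lem:geo}}\label{app:geo}

We use three standard results.
\begin{itemize}
\item[(T1)] Integrating a log-concave function over some of its variables gives a log-concave function [Pr\'ekopa (1973)].
\item[(T2)] Let $e^{-V}$ be a probability density on an open convex set, with $\nabla^2V\succeq H\succ0$. Then $\var f\le\E[\nabla f'H^{-1}\nabla f]$ for smooth $f$ [Brascamp and Lieb (1976)]. If $H=I/2$, every $1$-Lipschitz $f$ also satisfies $\PP(f>\E f+t)\le e^{-t^2/4}$ for $t>0$ [see Ledoux (2001)].
\item[(T3)] Let $\chi_1,\dots,\chi_n$ be i.i.d.\ in $\reals^d$, with $|\chi_1|^2\le M$ and $\E\chi_1\chi_1'\preceq I_d$. For $0<\eps\le1$,
\[
\PP\Bigl\{\Bigl\|\frac1n\sum_i\chi_i\chi_i'-\E\chi_1\chi_1'\Bigr\|_{\op}>\eps\Bigr\}\le2d\,e^{-n\eps^2/(3M)}.
\]
This is a case of the matrix Bernstein inequality [Tropp (2012)].
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:geo}]
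(a) This is the diagonal scaling argument of Marshall and Olkin (1968). For $D=\diag(d)$ with $d\in(0,\infty)^p$, the equation $\Sigma=D\Sigma_BD$ means $I_p-B=R^{1/2}D\Sigma^{-1}DR^{1/2}$. With $\circ$ the entrywise product, the function
\[
f(d)=-\tr B-\log\det(I_p-B)=d'(R\circ\Sigma^{-1})d-2\sum_j\log d_j+\text{const}
\]
is strictly convex and has compact sublevel sets. Moreover, $d_j\partial_jf=-2(R^{1/2}BR^{-1/2})_{jj}$. Thus $B\in\cA_R$ exactly at the unique minimizer. Now $f$ is the sum of $-\mu-\log(1-\mu)$ over the eigenvalues $\mu$ of $B$. If $\rho(R,\Sigma)$ is small, then $\min f\le C\rho(R,\Sigma)^2$, and the bound on $\|B\|$ follows.

(b) Write $D=I_p+\diag(g)$ and $M=R^{-1/2}\diag(g)R^{1/2}$. As $g$ ranges over $\reals^p$, the matrices $M+M'$ form the orthogonal complement of $\cA_R$. Since $\tr M^2=|g|^2$,
\begin{equation}\label{eq:M}
\|M+M'\|^2=2\|M\|^2+2|g|^2 .
\end{equation}
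Also $R^{-1/2}DRDR^{-1/2}=(I_p+M)(I_p+M)'$.

In the infimum defining $\rho(R[W_1],R[W_2])$, the triangle inequality allows us to assume $\delta(R,DRD)\le Ct$. Then $\|M+M'+MM'\|\le Ct$, and a comparison of the diagonals of $R$ and $DRD$ gives $|g|\le Ct$. Taking traces yields $\|M\|^2\le Ct$. By \eqref{eq:M}, $\sqrt2\|M\|\le Ct+\|M\|^2$, so $\|M\|\le Ct$ if $c_0$ is small. For any such $M$,
\[
\delta(R[W_1],DR[W_2]D)=\|W_1-W_2-M-M'\|+O(t^2).
\]
The norm on the right is at least $\|\Pi_R(W_1-W_2)\|$. Equality holds when $M+M'$ is the component of $W_1-W_2$ orthogonal to $\cA_R$. By \eqref{eq:M}, that choice has $\|M\|+|g|\le Ct$, so it is admissible.
\end{proof}

\section{Additive step functions and the pilot}\label{app:step}

In Appendices~\ref{app:step}--\ref{app:main}, $R=R_n$ is an arbitrary sequence with $\sigma^2:=\lambda(R)\ge\underline\lambda_n$. Convergence along all such sequences gives the uniformity in Theorem~\ref{thm:main}(a). As the estimator is rank-based, we take $X_i=Z_i$. Let $\tau^0$ denote the knots on this scale, and put
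\[
Y_i=R^{-1/2}Z_i,\qquad a_j=R^{1/2}e_j,\qquad |z|_R=|R^{-1/2}z|,\qquad
h=\kappa^2/N,\qquad L=(\log\kappa)^{1/4},
\]
with $e_j$ the $j$th unit vector. Thus $Y_i\sim N_p(0,I_p)$, $|a_j|=1$ and $Z_{ij}=a_j'Y_i$. The lower bound on $\sigma$ implies
\begin{equation}\label{eq:hs}
h^2/\sigma^2\le C\kappa^{-p-1},\qquad \sigma\ge1/n .
\end{equation}

\begin{lemma}\label{lem:knots}
With probability tending to one:
\begin{itemize}
\item[(a)] $\tau^0\in\cT$ and $\max_{j,b}|\tau^0_{jb}-q_b|\le1/\kappa$. The inner bins have lengths in $[1/N,h]$, and on each axis they cover $[-L-1,L+1]$.
\item[(b)] Each inner bin contains at most $4n/N$ main observations. Each outer bin contains between $n/(2\kappa)$ and $2n/\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
The normal probability of an inner bin has a beta law with mean $1/N$ and first parameter $\kappa^2$. By Chernoff's bound, it lies in $[1/(2N),2/N]$ except with probability $Ce^{-c\kappa^2}$. Also $\max_{j,b}|\Phi(\tau^0_{jb})-b/N|=O_P(n_0^{-1/2})$. Hence the extreme knots are $\pm(1+o_P(1))(2\log\kappa)^{1/2}$, and between them the normal density lies in $[c/\kappa,1/2]$. The inner bins therefore have lengths in $[1/N,C\kappa/N]$. Since $\omega_j\to\infty$ in probability, (a) follows. Given the knots, the counts are binomial, and Chernoff's bound gives (b).
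\end{proof}

We work on this event from now on. In the rest of this appendix, we condition on knots satisfying (a). Every $i\le n_1$ with $|Y_i|\le L+1$ then belongs to $\cI$.

Let $\cS$ be the space of functions $f(y)=\sum_jf_j(a_j'y)$ with $f_j$ constant on each bin of the $j$th axis. Its dimension is at most $pN$. The next bound holds however close the directions $a_j$ are to being linearly dependent, subject to \eqref{eq:hs}. Its proof borrows the differencing used for the Darmois--Skitovich theorem [see Kagan, Linnik and Rao (1973)].

\begin{lemma}\label{lem:point}
For $f\in\cS$ and $|y|\le L+1-1/\kappa$,
\[
f(y)^2\le CN\kappa^{p-1}\int_{|w-y|\le1/\kappa}f(w)^2\,dw .
\]
\end{lemma}

\begin{proof}
Let $r=1/\{(p+1)\kappa\}$. Take independent $t_1,\dots,t_p$, with $t_j$ uniform on the ball of radius $r$ in the hyperplane $a_j^\perp$. Translation by $t_j$ leaves the $j$th summand of $f$ unchanged, so
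\[
\sum_{J\subset\{1,\dots,p\}}(-1)^{|J|}f\Bigl(y+\sum_{l\in J}t_l\Bigr)=0 .
\]
It thus suffices to bound the mean square of each term with $J\neq\emptyset$.

Pick $j\in J$, and condition on $y_*=y+\sum_{l\in J\setminus\{j\}}t_l$. The vector $a_j^*=R^{-1/2}e_j$ satisfies $a_l'a_j^*=1\{l=j\}$ and $|a_j^*|\le1/\sigma$. Therefore
\[
f(y_*+t_j+ua_j^*)=f(y_*+t_j)
\]
as long as $a_j'y_*+u$ stays in the bin containing $a_j'y_*$. These $u$ form an interval that contains zero and has length in $[1/N,h]$. The map $(t_j,u)\mapsto y_*+t_j+ua_j^*$ is injective with Jacobian one. Its image lies within $pr+h/\sigma\le1/\kappa$ of $y$, by \eqref{eq:hs}. Integration over $t_j$ and $u$ bounds $\E f(y_*+t_j)^2$ by $CNr^{1-p}\int_{|w-y|\le1/\kappa}f^2$.
\end{proof}

For $0\le l\le\kappa$ and $Y\sim N_p(0,I_p)$, write
\[
P_l(f)=\E\bigl[f(Y)^21\{|Y|\le L+l/\kappa\}\bigr],\qquad
\hat P(f)=\frac1{n_1}\sum_{i\in\cI}f(Y_i)^2 .
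\]
We pass from a pointwise bound to a comparison of norms as in Cohen, Davenport and Leviatan (2013), adding an iteration over the radius.

\begin{lemma}\label{lem:embed}
With probability tending to one, all $f\in\cS$ satisfy
\[
P_0(f)\le(1-\kappa^{-1/4})^{-1}\hat P(f)+n^{-4}\sup f^2 .
\]
\end{lemma}

\begin{proof}
Since $e^{(L+1)^2/2}=o(\kappa)$, Lemma~\ref{lem:point} gives $f(y)^2\le N\kappa^pP_{l+1}(f)$ for $|y|\le L+l/\kappa$ and $l<\kappa$. Take a basis of $\cS$, modulo null functions, that is orthonormal for $P_{l+1}$. Let $\chi_i$ be the vector of its values at $Y_i$, multiplied by $1\{|Y_i|\le L+l/\kappa\}$. Then (T3) applies with $M=N\kappa^p$ and $\eps=\kappa^{-1/4}$. Except with probability $2pN\exp(-c\kappa^{3/2})$, it yields
\[
P_l(f)\le\hat P(f)+\eps P_{l+1}(f),\qquad f\in\cS .
\]
Take a union bound over $l<\kappa$ and iterate. For large $n$, we have $\eps^\kappa\le n^{-4}$.
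\end{proof}

To any array $\tau$, attach the map $U_\tau:\reals^p\to\reals^p$ whose $j$th coordinate at $y$ is $\tau_{jb}$ if $a_j'y$ lies in inner bin $b$ of $\tau^0$, and zero if it lies in an outer bin. Then $U_\tau(Y_i)=\tau[i]$ for $i\in\cI$, and every linear combination of the coordinates of $U_\tau$ is in $\cS$. By symmetry about the axis $a_j$,
\begin{equation}\label{eq:sym}
\E\bigl[YU_\tau(Y)'1\{|Y|\le L\}\bigr]=R^{1/2}D_\tau,
\end{equation}
where $D_\tau$ is diagonal with entries $\E[a_j'Y\,U_{\tau,j}(Y)1\{|Y|\le L\}]$.

\begin{lemma}\label{lem:orth}
Uniformly over all arrays $\dot\tau$ and all $G\in\cA_R$ with $\|G\|\le1$,
\[
\Bigl|\sum_{i\in\cI}\dot\tau[i]'R^{-1/2}GY_i\Bigr|^2
\le o_P(n)\Bigl(|\dot\tau|^2+\sum_{i\in\cI}|\dot\tau[i]|_R^2\Bigr).
\]
\end{lemma}

\begin{proof}
Put $\psi=R^{-1/2}U_{\dot\tau}$, so that the summands are $\psi(Y_i)'GY_i$. The terms with $|Y_i|>L$ are handled by the Cauchy--Schwarz inequality, because $\sum_i|Y_i|^21\{|Y_i|>L\}=o_P(n)$. By \eqref{eq:sym} and the definition of $\cA_R$,
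\[
\E[\psi(Y)'GY1\{|Y|\le L\}]=\tr(R^{-1/2}GR^{1/2}D_{\dot\tau})=0 .
\]
An expansion in a $P_0$-orthonormal basis gives
\[
\E\sup_{f\in\cS,\,P_0(f)\le1}
\Bigl|\frac1{n_1}\sum_{i\le n_1}f(Y_i)Y_i1\{|Y_i|\le L\}-\E[f(Y)Y1\{|Y|\le L\}]\Bigr|^2
\le\frac{pNL^2}{n_1}\to0 .
\]
The squared sum of the terms with $|Y_i|\le L$ is therefore at most $o_P(n^2)\sum_jP_0(\psi_j)$. Now apply Lemma~\ref{lem:embed}, with $\sup|\psi|\le|\dot\tau|/\sigma\le n|\dot\tau|$.
\end{proof}

\begin{lemma}\label{lem:pilot}
The pilot is nonsingular with probability tending to one, and $\rho(\tilde\Sigma_n,R)=o_P(\eta_n)$.
\end{lemma}

\begin{proof}
Let $\eps_n=e^{-L^2/4}$. Then $\E[|Y|^21\{|Y|>L\}]=O(\eps_n)$, $\kappa^{-1/4}=O(\eps_n)$ and $\eps_n=o(\eta_n)$.

For every $\tau$ that is feasible in the definition of the pilot, $|U_{\tau,j}(y)-a_j'y|\le2/\kappa+h$ when $|y|\le L$. Hence $D_\tau=I_p+O(\eps_n)$, uniformly in $\tau$. For $u\in\reals^p$ and $f=u'U_\tau$, Bessel's inequality and \eqref{eq:sym} give $P_0(f)\ge u'D_\tau RD_\tau u$. Further, $\hat P(f)=u'M(\tau)u$ and $\sup f^2\le p\kappa^2|u|^2$. As $\sigma\ge1/n$, Lemma~\ref{lem:embed} yields
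\begin{equation}\label{eq:loewner}
\tilde\Sigma_n\succeq(1-C\eps_n)\,D_{\tilde\tau}RD_{\tilde\tau}.
\end{equation}

The true knots are feasible, and $R^{-1/2}\tau^0[i]=Y_i+O(h/\sigma)$ for $i\in\cI$. Thus $R^{-1/2}M(\tau^0)R^{-1/2}=I_p+O_P(\eps_n)$, and
\[
\det\tilde\Sigma_n\le\det M(\tau^0)=\{1+O_P(\eps_n)\}\det(D_{\tilde\tau}RD_{\tilde\tau}).
\]
The eigenvalues of $\tilde\Sigma_n$ relative to $D_{\tilde\tau}RD_{\tilde\tau}$ are at least $1-C\eps_n$ by \eqref{eq:loewner}, and their product is at most $1+O_P(\eps_n)$. So each of them is $1+O_P(\eps_n)$.
\end{proof}

\section{The missing information}\label{app:cond}

Use the coordinates $\xi=(y,v)$ on $K$, where $y_i=R^{-1/2}x_i$. Let
\[
\cB=\{B\in\cA_R:\|B\|\le\eta_n^{1/2}\}.
\]
Up to a constant, the log density of $\xi$ under $\PP_{\Sigma_B}$ is
\begin{equation}\label{eq:complete}
\ell_B(\xi)=\frac{n_1}2\log\det(I_p-B)-\frac12\sum_{i\le n_1}y_i'(I_p-B)y_i
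+\frac12\sum_j\bigl\{n_0\log\pi_j(B)-\pi_j(B)|v_j|^2\bigr\},
\end{equation}
where $\pi_j(B)=1/\{a_j'(I_p-B)^{-1}a_j\}$. On $\cB$ we have $\pi_j\in[1/2,2]$, the first two derivatives of $\pi_j$ are bounded by $C$, and $\pi_j(0)=1$.

Let $\nu_B$ be this law conditioned on $K$, with expectation $\E_B$ and variance $\var_B$. The data are held fixed in these operations. Result (T2) applies to $\nu_B$ with $H=I/2$.

Let $\xi^0$ consist of $Y_1,\dots,Y_{n_1}$ and the $p$ sorted latent samples from which the knots were taken. These samples come from disjoint groups of observations, so they are independent. Consequently,
\begin{equation}\label{eq:post}
\text{given $\beta$ and the event $\{\tau^0\in\cT\}$, the law of $\xi^0$ is $\nu_0$.}
\end{equation}
Finally, $|x_{ij}|\le|y_i|$. The outer bin counts in Lemma~\ref{lem:knots} then imply that $(\tau_{j,b_-}^2+\tau_{j,b_+}^2)\,n/(2\kappa)\le|y|^2$ on $K$. Thus
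\begin{equation}\label{eq:omega}
\omega_j^2\le4\kappa|y|^2/n\qquad\text{on }K .
\end{equation}

\begin{lemma}\label{lem:conc}
We have $\sup_{B\in\cB}\E_B|\xi-\xi^0|^2=o_P(n)$. In particular, uniformly on $\cB$,
\begin{equation}\label{eq:small}
\E_B|\xi|^2\le\{C+o_P(1)\}n,\qquad
\E_B\Bigl(|v|^2+\sum_{i\le n_1,\,i\notin\cI}|y_i|^2\Bigr)=o_P(n).
\end{equation}
\end{lemma}

\begin{proof}
Consider the linear space of those $\xi$ for which $x_i=\tau(v)[i]$ for all $i\in\cI$. Its dimension is $pn_0+p(n_1-|\cI|)=o(n)$. By the definition of $\cT$, \eqref{eq:omega} and \eqref{eq:hs}, the squared distance from $\xi\in K$ to this space is at most
\[
np\,\sigma^{-2}(\kappa/N)^2\max_j\omega_j^2=o(1)|y|^2 .
\]
By (T2), $\cov_0(\xi)\preceq2I$. Splitting the trace along the space and its orthogonal complement gives
\[
\tr\cov_0(\xi)\le o(n)+o(1)\E_0|\xi|^2 .
\]
By \eqref{eq:post} and Markov's inequality, $\E_0|\xi|^2=O_P(n)$ and $|\xi^0-\E_0\xi|^2=O_P(1)\tr\cov_0(\xi)$. This proves the first claim at $B=0$.

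For $t\in[0,1]$, put $\Delta(t)^2=\E_{tB}|\xi-\xi^0|^2$. The derivative of $\Delta^2$ is $\cov_{tB}(|\xi-\xi^0|^2,\partial_t\ell_{tB})$. By (T2), the two variables have variances at most $8\Delta^2$ and $C\|B\|^2(\Delta+|\xi^0|)^2$. Hence $\Delta'\le C\|B\|(\Delta+|\xi^0|)$, and
\[
\Delta(1)\le C\Delta(0)+C\eta_n^{1/2}|\xi^0|=o_P(\sqrt n).
\]
The bounds \eqref{eq:small} follow, since they hold with $\xi^0$ in place of $\xi$.
\end{proof}

We next examine a single observation confined to a small box. Log-concavity of such box probabilities in the thresholds is familiar from ordinal regression [Pratt (1981)]. We need a quantitative form of it.

\begin{lemma}\label{lem:box}
Let $S\succ0$ satisfy $ph^2\|S\|_{\op}\le1/2$. For $t\in\reals^p$ and $s\in(0,h)^p$, let $r$ have density
\[
\exp\bigl\{U(t,s)-\tfrac12(t+r)'S(t+r)\bigr\}\quad\text{on }\prod_j[0,s_j],
\]
where $U$ is determined by normalization. Fix a direction $(\dot t,\dot s)$.
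\begin{itemize}
\item[(a)] If $g$ is smooth with $|\nabla g|\le\gamma$ on $[0,h]^p$, the directional derivative of $\E g(r)$ is at most $C\gamma(h^2|S\dot t|+|\dot s|)$ in absolute value.
\item[(b)] The second directional derivative of $U$ is at least $\frac14\dot t'S\dot t-C\|S\|_{\op}|\dot s|^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The derivative in $t$ is $-\cov(g(r),r'S\dot t)$, which is at most $p\gamma h^2|S\dot t|$ in absolute value. For the derivative in $s_j$, put $\bar g(u)=\E[g(r)\mid r_j=u]$. Then
\[
\bar g'(u)=\E[\partial_jg\mid r_j=u]-\cov\{g(r),(Sr)_j\mid r_j=u\},
\]
so $|\bar g'|\le2\gamma$. Let $f_j$ be the density of $r_j$. We have
\[
|\partial_{s_j}\E g(r)|=f_j(s_j)\,|\bar g(s_j)-\E\bar g(r_j)|\le2\gamma f_j(s_j)\,\E(s_j-r_j).
\]
By (T1), the nonnegative variable $s_j-r_j$ has a log-concave density. Its hazard rate is therefore nondecreasing, and it starts at $f_j(s_j)$. Thus $f_j(s_j)\E(s_j-r_j)\le1$.

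(b) We have $\nabla_tU=S(t+\E r)$ and $\nabla_t^2U=S-S\cov(r)S\succeq S/2$. Part (a), applied to $g(r)=\dot t'Sr$, bounds the mixed term by
\[
C|S\dot t|\,|\dot s|\le\tfrac14\dot t'S\dot t+C\|S\|_{\op}|\dot s|^2 .
\]
Finally, $\nabla_s^2U\succeq0$ by (T1).
\end{proof}

\begin{proposition}\label{prop:var}
Uniformly over $B\in\cB$ and $G\in\cA_R$ with $\|G\|\le1$,
\[
\var_B\Bigl(\frac12\sum_{i\le n_1}y_i'Gy_i\Bigr)=o_P(n).
\]
\end{proposition}

\begin{proof}
\emph{Part A: reductions.} By (T2) and \eqref{eq:small}, the sum over $i\notin\cI$ has variance $o_P(n)$. It remains to treat
\[
Q=\frac12\sum_{i\in\cI}x_i'Ax_i,\qquad A=R^{-1/2}GR^{-1/2}.
\]
Let $\bar\nu_B$ be $\nu_B$ conditioned on $\{\max_j\omega_j<\kappa\}$. By \eqref{eq:omega}, the excluded event implies $|y|^2\ge n\kappa/4$. By \eqref{eq:small} and the concentration bound in (T2), with probability tending to one this event has $\nu_B$-measure at most $e^{-n}$, and $\E_BQ^4\le Cn^4$. The variance of $Q$ under $\nu_B$ thus exceeds that under $\bar\nu_B$ by at most $o(1)$. Lemma~\ref{lem:conc} remains valid for $\bar\nu_B$.

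From here on, moments refer to $\bar\nu_B$. The knots $\tau$ range over a convex set on which $s_{jb}<h$ and $|\tau_{jb}|<\kappa$. Given $\tau$, the rows $x_i$ are independent. For $i\in\cI$, the vector $x_i-\tau[i]$ has the law in Lemma~\ref{lem:box}, with $t=\tau[i]$, $s=s[i]$ and $S=\Sigma_B^{-1}$. Since $\frac12R^{-1}\preceq S\preceq2R^{-1}$, the hypothesis of that lemma follows from \eqref{eq:hs}.

On $\tau[i]+[0,h]^p$, the gradient of $\frac12x'Ax$ has norm at most $\gamma_i=(|\tau[i]|_R+1)/\sigma$. As $|\tau[i]|_R\le|y_i|+1$,
\begin{equation}\label{eq:gamma}
\E\sum_{i\in\cI}\sigma^2\gamma_i^2=O_P(n).
\end{equation}
Hence $\E\var(Q\mid\tau)\le ph^2\,\E\sum_{i\in\cI}\gamma_i^2=o_P(n)$. We are left with the variance of $\bar Q(\tau)=\E(Q\mid\tau)$.

\emph{Part B: curvature of the law of the knots.} Write the density of $\tau$ as $e^{-V}$. It is proportional to the joint density of the selected normal order statistics, multiplied by the probabilities of the $n_1$ boxes. All factors are log-concave by (T1). We retain the curvature of three kinds of factors, in a direction $\dot\tau$ with spacings $\dot s_{jb}=\dot\tau_{j,b+1}-\dot\tau_{jb}$.

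First, the normal densities at the knots contribute at least $c|\dot\tau|^2$.

Second, each inner bin contributes its normal probability raised to the power $\kappa^2-1$. With $\varphi$ the standard normal density,
\[
-\log\{\Phi(a+s)-\Phi(a)\}=-\log s-\log\int_0^1\varphi(a+us)\,du .
\]
The second derivative of this function in the direction $(\dot a,\dot s)$ equals
\[
\dot s^2/s^2+\E_u(\dot a+u\dot s)^2-\var_u\{(a+us)(\dot a+u\dot s)\},
\]
where $u$ has density proportional to $\varphi(a+us)$ on $[0,1]$. The variance is at most $2a^2\dot s^2+2s^2\E_u(\dot a+u\dot s)^2$. The second derivative is therefore at least $\dot s^2/(2s^2)$ when $s^2\le1/2$ and $|a|s\le1/2$. These conditions hold after standardization by $\pi_j(B)^{1/2}$, because $\kappa h\to0$. So these factors contribute at least $c\kappa^2h^{-2}\sum_{j,b}\dot s_{jb}^2$.

Third, by Lemma~\ref{lem:box}(b), each row $i\in\cI$ contributes at least $c|\dot\tau[i]|_R^2-C\sigma^{-2}|\dot s[i]|^2$. By Lemma~\ref{lem:knots}(b) and \eqref{eq:hs},
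\[
\sigma^{-2}\sum_{i\in\cI}|\dot s[i]|^2\le\frac{4n}{N\sigma^2}\sum_{j,b}\dot s_{jb}^2\le C\kappa h^{-2}\sum_{j,b}\dot s_{jb}^2 .
\]
The second contribution absorbs these negative terms with a factor of order $\kappa$ to spare. Altogether,
\begin{equation}\label{eq:hess}
\dot\tau'\,\nabla^2V\,\dot\tau\ge c\,\cH(\dot\tau),\qquad
\cH(\dot\tau):=|\dot\tau|^2+\sum_{i\in\cI}|\dot\tau[i]|_R^2+\frac\kappa{\sigma^2}\sum_{i\in\cI}|\dot s[i]|^2 .
\end{equation}

\emph{Part C: the gradient of $\bar Q$.} Differentiate $\E[\frac12(t+r)'A(t+r)]$, separating the explicit dependence on $t$ from the dependence through the law of $r$. By Lemma~\ref{lem:box}(a), the derivative of $\bar Q$ in the direction $\dot\tau$ is
\[
\sum_{i\in\cI}\dot\tau[i]'R^{-1/2}GY_i
+\sum_{i\in\cI}\dot\tau[i]'R^{-1/2}G\,\E(y_i-Y_i\mid\tau)
+O\Bigl\{\sum_{i\in\cI}\sigma\gamma_i\Bigl(\frac{h^2}{\sigma^2}|\dot\tau[i]|_R+\frac{|\dot s[i]|}\sigma\Bigr)\Bigr\}.
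\]
Apply Lemma~\ref{lem:orth} to the first sum and the Cauchy--Schwarz inequality to the others. For all $\dot\tau$, the square of the derivative is at most
\[
C\,\cH(\dot\tau)\Bigl\{o_P(n)+\E(|\xi-\xi^0|^2\mid\tau)+\kappa^{-1}\sum_{i\in\cI}\sigma^2\gamma_i^2\Bigr\},
\]
where the $o_P(n)$ term depends only on the sample. By (T2) and \eqref{eq:hess}, $\var\bar Q$ is at most $C$ times the expectation of the expression in braces. This is $o_P(n)$ by Lemma~\ref{lem:conc} and \eqref{eq:gamma}.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of part (a)]
Put $\Lambda(B)=\log\cL(\Sigma_B)$, and let $G\in\cA_R$ have $\|G\|=1$. Differentiation under the integral gives the missing information identities [Louis (1982)]
\[
\partial_G\Lambda(B)=\E_B\,\partial_G\ell_B,\qquad
\partial_G^2\Lambda(B)=\E_B\,\partial_G^2\ell_B+\var_B(\partial_G\ell_B).
\]
By (T2) and \eqref{eq:small}, the first derivative of the last sum in \eqref{eq:complete} has variance $o_P(n)$, and its second derivative has mean $o_P(n)$. Proposition~\ref{prop:var} then gives $\var_B(\partial_G\ell_B)=o_P(n)$. Hence, uniformly in $B\in\cB$ and in $G$,
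\begin{equation}\label{eq:curv}
\partial_G^2\Lambda(B)=-\frac{n_1}2\tr\bigl[\{(I_p-B)^{-1}G\}^2\bigr]+o_P(n)=-\frac n2+o_P(n).
\end{equation}

By \eqref{eq:post} and the conditional Chebyshev inequality, $\partial_G\Lambda(0)=\partial_G\ell_0(\xi^0)+o_P(\sqrt n)$. Since $\tr G=0$,
\[
\partial_G\ell_0(\xi^0)=\frac12\sum_{i=1}^nY_i'GY_i+O_P(n_0^{1/2}).
\]
Let $W_n=n^{-1}\sum_{i=1}^nY_iY_i'-I_p$, which is $O_P(n^{-1/2})$. Letting $G$ run through an orthonormal basis of $\cA_R$, we obtain
\begin{equation}\label{eq:grad}
\nabla\Lambda(0)=\tfrac n2\,\Pi_RW_n+o_P(\sqrt n).
\end{equation}
By \eqref{eq:curv} and \eqref{eq:grad}, with probability tending to one, $\Lambda$ is strictly concave on $\cB$ and has an interior maximizer $\hat B$, and
\[
\hat B=\Pi_RW_n+o_P(n^{-1/2}).
\]

It remains to identify the estimator. By Lemma~\ref{lem:pilot}, the following two statements hold with probability tending to one. First, every $\Sigma$ with $\delta(\Sigma,\tilde\Sigma_n)\le\eta_n$ has $\rho(R,\Sigma)\le2\eta_n$. By Lemma~\ref{lem:geo}(a), it is then a rescaling of $\Sigma_B$ for some $B\in\cB$. Second, $\rho(\Sigma_{\hat B},\tilde\Sigma_n)<\eta_n$, so some rescaling of $\Sigma_{\hat B}$ is among these $\Sigma$. Since $\cL$ is invariant under rescalings, $\hat R_n$ is a rescaling of $\Sigma_{\hat B}=R[\hat B+O_P(1/n)]$. The oracle is a rescaling of $R[W_n]$. Lemma~\ref{lem:geo}(b) now gives
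\[
\rho(\hat R_n,\Ror)=\|\hat B-\Pi_RW_n\|+O_P(1/n)=o_P(n^{-1/2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
Take $R=R(\theta_n)$. By part (a), $\rho(\hat R_n,R)=O_P(n^{-1/2})$, and hence $\rho(R(\hat\theta_n),R)=O_P(n^{-1/2})$. Assumption~\ref{ass:lin}(ii) gives $\hat\theta_n=t_n(\hat u_n)$ with $\hat u_n=O_P(1)$. Put
\[
\Delta_n=\{nI^*(\theta_n)\}^{-1/2}\sum_{i=1}^n\dot\ell^*(Z_i;\theta_n).
\]
By \eqref{eq:score}, $n\tr\{B^{(n)}(u)W_n\}=2u'\Delta_n$. Assumption~\ref{ass:lin}(i), part (a) and Lemma~\ref{lem:geo}(b) give, uniformly over bounded $u$,
\begin{align*}
\tfrac n2\,\rho\bigl(R(t_n(u)),\hat R_n\bigr)^2
&=\tfrac n2\,\|B^{(n)}(u)-\Pi_RW_n\|^2+o_P(1)\\
&=|u-\Delta_n|^2-|\Delta_n|^2+\tfrac n2\|\Pi_RW_n\|^2+o_P(1).
\end{align*}
Comparing $u=\hat u_n$ with $u=\Delta_n$ shows that $\hat u_n=\Delta_n+o_P(1)$.

The summands of $\sqrt n\,\Delta_n$ are i.i.d.\ with mean zero and identity covariance. Their coordinates are Gaussian quadratic forms, so their fourth moments are uniformly bounded. Lyapunov's theorem completes the proof.
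\end{proof}

\section{Proofs of the negative results}\label{app:low}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Write $\sigma^2=\lambda(R_n)$. For $t\in[0,1]$, consider the sample $(\mu_{ij}+\eps_{ij})$, where the rows $\mu_i\sim N_p(0,R_n-\sigma^2I_p)$ and the variables $\eps_{ij}\sim N(0,(1+t)\sigma^2)$ are all independent. Its correlation matrix is
\[
R_{n,t}=(R_n+t\sigma^2I_p)/(1+t\sigma^2).
\]
Choose $M_n\to\infty$ with $nM_n\sigma\to0$, and put $J_{ij}=[\mu_{ij}-M_n\sigma,\mu_{ij}+M_n\sigma]$. Call $(i,j)$ \emph{crowded} if $J_{ij}$ meets $J_{lj}$ for some $l\ne i$. The expected number of crowded pairs is $O(n^2M_n\sigma)=o(n)$.

Reveal $\mu$, and then reveal further information in three rounds.
\begin{enumerate}
\item Reveal $\eps_{ij}$ for each crowded pair.
\item For each other pair, reveal whether $|\eps_{ij}|>M_n\sigma$, and if so, reveal $\eps_{ij}$.
\item Reveal each remaining $\eps_{ij}$ for which $J_{ij}$ contains a point $\mu_{lj}+\eps_{lj}$ revealed in the first two rounds.
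\end{enumerate}
Each point that is still hidden lies in its own interval. That interval is disjoint from the other intervals in its column and contains no other point of the column. The revealed data therefore determine the ranks.

We bound their Fisher information for $t$ by the chain rule, uniformly in $t\in[0,1]$. The matrix $\mu$ carries none. Within each round, the observations are independent given the earlier rounds. A value revealed in round 1 or 3 contributes at most $C$, since the score of a single $\eps_{ij}$ has bounded variance, also conditionally on $|\eps_{ij}|\le M_n\sigma$. An observation in round 2 contributes $o(1)$, since that score has mean zero and vanishing second moment on $\{|\eps_{ij}|>M_n\sigma\}$. The expected number of values revealed in rounds 1 and 2 is $o(n)$. By disjointness of the intervals, round 3 reveals no more values than they do. The total information is thus at most $n\gamma_n$ for some $\gamma_n\to0$, and we may assume $\gamma_n\ge1/n$.

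Take $t_n=n^{-1/2}\gamma_n^{-1/4}$ and $\alpha_n=t_n\sigma^2$. Then $t_n\to0$ and $\sqrt n\,t_n\to\infty$. Total variation distance is bounded by the integral of the square root of the Fisher information. For the two laws of the ranks, it is therefore at most $t_n(n\gamma_n)^{1/2}=\gamma_n^{1/4}\to0$. On the other hand, for large $n$, Example~\ref{ex:unres} gives
\[
2p\,\rho(R_n,R_n^\dagger)\ge\log\det R_n^\dagger-\log\det R_n\ge\log(1+t_n)-pt_n\sigma^2\ge t_n/2 .
\]
The $\rho$-balls of radius $a/\sqrt n$ around $R_n$ and $R_n^\dagger$ are thus eventually disjoint, which proves the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ose}]
Let $Z_{\cdot j}\in\reals^n$ be the $j$th latent column, $T_j$ its vector of normal scores $\Phi^{-1}(\text{rank}/(n+1))$, and $E_j=Z_{\cdot j}-T_j$. Put $c_n=|T_j|^2/n$. Then $c_n\le1$ by convexity of $(\Phi^{-1})^2$, and $c_n=1+O(n^{-1}\log n)$ [SAW, Example 5.1]. Also $|E_j|^2=O_P(\log\log n)$ [de Wet and Venter (1972); see also Zhao (2026), Lemma 3.1]. Consequently,
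\begin{equation}\label{eq:EZ}
2E_j'Z_{\cdot j}=|Z_{\cdot j}|^2-nc_n+|E_j|^2=|Z_{\cdot j}|^2-n+o_P(\sqrt n).
\end{equation}

By \eqref{eq:score} and Example~\ref{ex:circ}, the efficient influence function for $\lambda=1+(p-1)\theta$ is $\{(\iota'z)^2-\lambda|z|^2\}/p$, and $I^*(\theta_n)\asymp\lambda_n^{-2}$. The one-step update from a pilot value $\tilde\lambda>0$ is therefore
\[
\hat\lambda=\tilde\lambda(1-c_n)+\frac1{np}\Bigl|\sum_jT_j\Bigr|^2\ge\frac1{np}|Z_+-E_+|^2,
\]
where $Z_+=\sum_jZ_{\cdot j}$ and $E_+=\sum_jE_j$. The entries of $Z_+$ have variance $p\lambda_n$, so $|Z_+|^2=np\lambda_n+o_P(1)$. The residual $Z_+-\lambda_nZ_{\cdot j}$ is independent of $Z_{\cdot j}$, and its entries have variance at most $p\lambda_n$. With \eqref{eq:EZ}, this gives $E_j'Z_+=o_P(1)$. Hence
\[
np(\hat\lambda-\lambda_n)\ge|E_+|^2+o_P(1)\ge(E_+'Z_{\cdot1})^2/|Z_{\cdot1}|^2+o_P(1).
\]
Regressing $Z_{\cdot1}$ on each $Z_{\cdot j}$ and using \eqref{eq:EZ} again,
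\[
n^{-1/2}E_+'Z_{\cdot1}=\frac1{2\sqrt n}\sum_jR_{1j}(\theta_n)\bigl(|Z_{\cdot j}|^2-n\bigr)+o_P(1).
\]
This has a nondegenerate normal limit. Indeed, the squared coordinates of $Z$ have covariance matrix $2R\circ R\succeq2(1-\theta_n^2)I_p$, and $\theta_n\to-1/(p-1)\ge-1/2$. Thus $n(\hat\lambda-\lambda_n)$ is positive and bounded away from zero in probability. Division by $\sqrt n\,\lambda_n\to0$ proves the claim.
\end{proof}

\end{document}
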